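# DYNAMIC STOCHASTIC APPROXIMATION WITHOUT A RESTORING FORCE

Claude

*Autonomous unpublished manuscript*

A maximum or a root moves under a known nonexpansive trend and a martingale fluctuation with exponential moments. It is observed once per step, with independent errors, through an unknown regression function that returns to a known level at least as fast as the reciprocal of the distance. We prove that on the line a peak of any size $a\le1$ can be followed with mean square error at most $e^{C/a}$. For a normal random walk, normal errors and a regression function $aM(z)=O(|z|^{-3})$, the least possible error as $a\to0$ is $\exp\Theta(1/a)$ if $M\ge0$, and $\exp\Theta(1/a^2)$ if $\int M=0$. In the same normal model, a positive, continuous, integrable peak vanishing at infinity has a critical amplitude for bounded error in the plane. In three or more dimensions no amplitude suffices.

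*Key words and phrases.* Dynamic stochastic approximation, random trend, maximum searching, root searching, sequential design, critical dimension.

**1. Introduction.** Dupač [7] adapted the methods of Robbins and Monro [14] and of Kiefer and Wolfowitz [10] to a root or maximum that moves. Uosaki [15] allowed a nonlinear trend with a random component and gave conditions for the mean square error to stay bounded. He named maximum searching and the multidimensional case as the next problems.

Uosaki's bound assumes that the regression function grows linearly away from the root, so that an estimate is pulled back however far it has strayed. Later tracking theory obtains this restoring force from a drift condition [2] or from convexity [4], [6]. A resonance curve, a beam profile or the output of a discriminator supplies no such force, because it is nearly flat far from the target. The random component will sooner or later carry the target into the flat region. Can any procedure then keep the error bounded, and at what cost?

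Three related lines of work should be mentioned.

- The theory of search for a moving target, as in Brown [5], optimizes the probability of a first detection. There the detection is unmistakable, whereas here one observation may carry almost no evidence.
- Kim and Lamacraft [11] and McCulloch and Nahum [12] study phase transitions in following a random walk when a noisy image of the whole space is seen at every step. No design has to be chosen.
- If our design point is held fixed, the likelihood ratio is essentially the partition function of a marginal pinning model. Disorder of size $a$ takes effect in that model only at lengths $\exp(c/a^2)$; see Giacomin, Lacoin and Toninelli [8] and Berger and Lacoin [3]. We find that for a peak, with sequential design, the relevant scale is $\exp(c/a)$.

In Section 2, bounded error on the line is proved for arbitrarily weak, unknown and varying regression functions, under a known nonexpansive trend. In Section 3, the exponents obtained are shown to be of the best possible order in the normal model. In Section 4, that model is treated in higher dimensions.

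**2. Bounded estimation error on the line.** The unknown point $\theta_n\in R^d$ and the observation $y_n$ at the design point $x_n$ satisfy

$$\theta_{n+1}=g_n(\theta_n)+v_n,\quad \theta_0=0,\qquad y_n=M_n(x_n-\theta_n)+w_n. \tag{1}$$

The known background level has been subtracted from $y_n$. A *procedure* chooses $x_n$ from $y_0,\dots,y_{n-1}$ and auxiliary random numbers. As usual, $x_n$ also serves as the estimate of $\theta_n$. The following conditions involve a number $K\ge1$.

C1 *The maps $g_n$ are known, and $|g_n(x)-g_n(y)|\le|x-y|$.*

C2 *$E(v_n\mid v_0,\dots,v_{n-1})=0$ and $E(e^{|v_n|}\mid v_0,\dots,v_{n-1})\le K$.*

C3 *The $w_n$ are independent, with mean $0$ and variance at most $1$. The sequence $\{v_n\}$, the sequence $\{w_n\}$ and the auxiliary random numbers are mutually independent.*

C4 *The $M_n$ are unknown nonrandom measurable functions with $|M_n(z)|\le K/(1+|z|)$.*

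THEOREM 1. *Let $d=1$ and $0<a\le1$, and assume* C1–C4. *In each of the following cases there is a procedure, depending only on $K$, $a$ and $\{g_n\}$, which attains the stated bound. The constant $C$ depends only on $K$.*

(i) *If $M_n\ge0$ and $\int_{-K}^K M_n\ge a$ for all $n$, then $\sup_nE(x_n-\theta_n)^2\le e^{C/a}$.*

(ii) *If the $w_n$ are standard normal and $\int_{-K}^K M_n^2\ge a^2$ for all $n$, then $\sup_nE(x_n-\theta_n)^2\le e^{C/a^2}$.*

We first reduce the problem, in any dimension, to the construction of certain tests. Below, $c$ and $C$ denote positive constants which may change from line to line. The *past* at time $n$ consists of $\theta_0,\dots,\theta_n$ and the errors and random numbers used before time $n$.

A *mark* is a point chosen by the procedure and afterwards moved by the trend: $c_{n+1}=g_n(c_n)$. Write $r_n=|\theta_n-c_n|$. The *rise* of the mark during the $N$ steps from time $s$ is $D=\max_{s\le m\le n\le s+N}(r_n-r_m)$. For every $p\ge1$,

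$$E(D^p\mid\text{past at }s)\le C_pN^{p/2}. \tag{2}$$

To see this, put $f(z)=(N+|z|^2)^{1/2}$ and $e_n=g_n(\theta_n)-g_n(c_n)$. By C1 and Taylor's formula,

$$f(\theta_{n+1}-c_{n+1})\le f(\theta_n-c_n)+\nabla f(e_n)\cdot v_n+|v_n|^2/(2\sqrt N).$$

Since $|\nabla f|\le1$ and $|z|\le f(z)\le|z|+\sqrt N$, Burkholder's inequality gives (2).

A *test of radius $\ell$ and accuracy $\delta$* can be applied to any mark at any time. It takes a fixed number, at most $\delta\ell^2$, of consecutive observations within distance $3\ell$ of the mark, and answers yes or no. Given the past at its start, it must satisfy

$$P(\text{no})\le\delta\quad\text{if } r\le\ell\text{ at the start}, \tag{3}$$

$$P(\text{yes, and } r_n\ge4\ell\text{ throughout the test})\le\delta. \tag{4}$$

The next lemma uses the zooming device of quantized control, with a functional of the kind used by Nair and Evans [13].

LEMMA 1. *Assume* C1–C3. *There are positive $\delta_0$ and $C$, depending only on $K$ and $d$, with the following property. If $\ell_*\ge1$ and tests of accuracy $\delta\le\delta_0$ exist for all radii $2^j\ell_*$, $j\ge0$, then some procedure has $\sup_nE|x_n-\theta_n|^2\le C\ell_*^4$.*

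PROOF. The procedure works in rounds. Each round starts with a current mark and a scale $\ell\in\{\ell_0,2\ell_0,4\ell_0,\dots\}$, where $\ell_0=20\ell_*$. Initially these are $0$ and $\ell_0$.

Place marks in the ball of radius $2\ell$ about the current mark, including its centre, so that every point of the ball is within $\ell/40$ of one of them. Their number depends only on $d$. Apply the test of radius $\ell/20$ to each in turn. If some answer is yes, the first such mark becomes current and the scale becomes $\max(\ell/2,\ell_0)$. Otherwise keep the current mark and double the scale.

Put $\Psi=\ell^5+r^{10}/\ell^5$, where $r$ refers to the current mark at the start of the round. Primes denote values at the start of the next round. Let $D$ be the greatest rise of the marks during the round. Let $G$ be the event that $D\le\ell/40$ and that no test makes either of the errors in (3) and (4). Given the past, $P(G^c)\le C\delta$.

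On $G$, a yes implies $r'\le\ell/5+\ell/40<\ell/2$, so $\Psi'\le\Psi/16+2\ell_0^5$. If on $G$ all answers are no, then $r>2\ell$ and $r'\le81r/80$, so

$$\Psi'=32\ell^5+r'^{10}/(32\ell^5)\le3\Psi/32.$$

In every case $r'\le r+2\ell+D$. Hence (2) and Schwarz's inequality bound the contribution of $G^c$ by $C\sqrt\delta\,\Psi$. For small $\delta_0$,

$$E(\Psi'\mid\text{past})\le\Psi/4+2\ell_0^5.$$

Let $b(\ell,n)=E(\Psi;\text{ a round of scale }\ell\text{ starts at time }n)$. A round of scale $\ell$ can follow rounds of only two scales, each of fixed length. Induction on $n$ therefore gives $b(\ell,n)\le8\ell_0^5$.

A round lasts at most $C\ell^2$ steps, and during it $|x_n-\theta_n|\le r+3\ell+D$. Also $\ell^2(\ell^2+r^2)\le2\Psi/\ell$. Summing over the scale and starting time of the round containing $n$, we get

$$E|x_n-\theta_n|^2\le C\sum_\ell \ell^{-1}\sup_s b(\ell,s)\le C\ell_0^4.\qquad∎$$

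LEMMA 2. *Under the assumptions of Theorem* 1(i), *for each $\delta\in(0,1)$ there are tests of accuracy $\delta$ for all radii $\ell\ge e^{C/a}$, where $C=C(K,\delta)$. This remains true if $M_n$ depends measurably on $w_n$, provided that the assumptions on $M_n$ hold for every value of $w_n$.*

Averaging $T$ observations spread over a distance $\sqrt T$ gives a signal-to-noise ratio of order $a$, whatever $T$ is. We shall show that one adaptive choice per scale raises a ratio $\lambda$ to about $\lambda+c\lambda^2$. Thus $1/\lambda$ falls by a constant at each scale, and $O(1/a)$ scales suffice.

PROOF. *Step 1. Constants.* By (2), choose $\delta_1\le\delta$ so that the rise during at most $\delta_1\ell^2$ steps exceeds $\ell/2$ with probability at most $\delta/4$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. A number $R_0\ge1$, depending only on $K$ and $\delta$, is specified in Step 5. Put

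$$h=K+\delta^{-1/2},\qquad H=16(h+2\delta^{-1/2}+2)/\sqrt{\delta_1},$$

$$R=R_0+2K+6,\qquad \gamma=\varphi(R_0+2H)/(4R).$$

Take an even integer $B$ with $\sqrt B\ge256/(\gamma\delta)$. Then $\gamma\le1/H$ and $\sqrt B\ge\max(16,R,H)$. Set $L_k=B^{k/2}$ and $k_1=\lceil2\sqrt B/a\rceil$.

We treat $\ell\ge C_1B^{k_1}$, where $C_1=C_1(K,\delta)$ is large. Let $T$ be the greatest multiple of $B^{k_1}$ not exceeding $\delta_1\ell^2$, so that $T\ge\delta_1\ell^2/2$. For each $k\le k_1$, divide the $T$ steps of the test into consecutive *blocks of level $k$*, of length $B^k$.

*Step 2. The test.* We define a *probe of level $k$ at position $x\in R$*. It occupies a block $I$ of level $k$, and its output is $Y_I(x)=L_k^{-1}\sum_{n\in I}y_n$. Write also $W_I=L_k^{-1}\sum_{n\in I}w_n$. Since $M_n\ge0$, we have $Y_I(x)\ge W_I$.

A probe of level $0$ is one observation at $c_n+\sigma x$, where $\sigma$ is a fair random sign. A probe of level $k+1$ consists of $B/2$ successive *pairs* of probes of level $k$. Each pair uses fresh random numbers, as follows.

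1. Draw $U$ uniformly from $[x-L_{k+1},x+L_{k+1}]$. Make the first probe at $U$, with output $Y$.
2. With probability $\Phi(Y)$, draw $V$ from the uniform density $\kappa_1$ on $[-RL_k,RL_k]$. Otherwise draw it from the uniform density $\kappa_2$ on $[-L_{k+1},L_{k+1}]$.
3. Make the second probe at $U+V$.

By induction, all positions used in a probe of level $k$ at $x$ lie within $3L_k$ of $x$.

The test draws $k$ uniformly from $\{1,\dots,k_1\}$. It makes $T/B^k$ probes of level $k$, at independent uniform positions in $[-2\ell,2\ell]$. It answers yes if $Y=T^{-1/2}\sum y_n$ exceeds $h$. Its design points are within $3\ell$ of the mark.

Put $W=T^{-1/2}\sum w_n$. If $r_n\ge4\ell$ throughout, C4 gives $Y-W\le K\sqrt T/\ell\le K$. Chebyshev's inequality now proves (4). It remains to prove (3).

*Step 3. Strengths, and the gain from a pair.* Fix the sequences $\{v_n\}$ and $\{w_n\}$. Let $E^*$ denote expectation over the random numbers of the test only.

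For each block $I$ of level $k$ we construct a *strength* $\lambda_I\in(0,H]$ and variables $S_I(x)$. These variables are functions of the random numbers of the probe at $x$. They vanish unless $x$ is within $(K+3)L_k$ of $\{r_n:n\in I\}$, and they satisfy

$$0\le S_I(x)\le Y_I(x)-W_I,\qquad \int E^*S_I\,dx=\lambda_IL_k,\qquad\int E^*S_I^2\,dx\le H\lambda_IL_k. \tag{5}$$

They are used only in the analysis.

At level $0$, start from $M_n(x_n-\theta_n)$. Replace it by zero unless $|x-r_n|\le K$ and $\sigma$ is the sign of $\theta_n-c_n$, with the sign of zero taken as $+1$. On the remaining event $x_n-\theta_n=\sigma(x-r_n)$, so the integrated mean is at least $a/2$. Scale the variable down to make $\lambda_I=a/2$. Since $S_I\le K\le H$, (5) holds.

Suppose level $k$ has been treated, and write $L=L_k$, $L'=L_{k+1}$. Consider a pair occupying blocks $I,J$, with its first probe at $u$. Call the pair *good* if $|W_I|\le R_0$ and the oscillation of $r_n$ on $I\cup J$ is at most $R_0L$. Goodness depends only on the fixed sequences.

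Let $A$ be the set of points within $L'+(K+3)L$ of $\{r_n:n\in I\cup J\}$. Define

$$S'(u)=\max\{S_I(u),\,[\Phi(Y_I(u))-\Phi(W_I)]1_A(u)\},\qquad X(u)=S'(u)+S_J(u+V).$$

Then $S'\le Y_I-W_I$, and $X$ vanishes off $A$. Put

$$\lambda'=L^{-1}\!\int E^*S'\,du\ge\lambda_I,\qquad \mu=L^{-1}\!\int E^*X\,du,\qquad q(u)=E^*\Phi(Y_I(u))-\Phi(W_I)\ge0.$$

The displacement $V$ has density $\Phi(W_I)\kappa_1+(1-\Phi(W_I))\kappa_2+q(u)(\kappa_1-\kappa_2)$. Its first two terms form a probability density which does not depend on $u$. Therefore

$$\mu=\lambda'+\lambda_J+L^{-1}\iint q(u)\,(\kappa_1-\kappa_2)(u'-u)\,E^*S_J(u')\,du\,du'. \tag{6}$$

Only $u\in A$ contributes to the $\kappa_2$ term, and $\int_Aq\le\lambda'L$. So that term subtracts at most $\lambda'\lambda_J/(2\sqrt B)$.

The $\kappa_1$ term is nonnegative. For a good pair, $\kappa_1(u'-u)=1/(2RL)$ whenever $E^*S_I(u)$ and $E^*S_J(u')$ are both positive. For such a pair we also have

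$$q(u)\ge\varphi(R_0+2H)\,E^*(S_I(u);\,S_I(u)\le2H).$$

By (5), the last expectation has integral at least $\lambda_IL/2$. The $\kappa_1$ term is then at least $\gamma\lambda_I\lambda_J$. Thus

$$\mu\ge\lambda'\Big(1-\frac{\lambda_J}{2\sqrt B}\Big)+\lambda_J+\gamma\lambda_I\lambda_J1_{\rm good}.$$

Since $\lambda_J\le H\le\sqrt B$ and $\lambda'\ge\lambda_I$, it follows that

$$\mu\ge\tfrac12(\lambda'+\lambda_J),\qquad \mu\ge\lambda_I+\lambda_J+\beta\lambda_I\lambda_J,\quad\text{where }\beta=\gamma1_{\rm good}-\frac1{2\sqrt B}. \tag{7}$$

Finally, $S'^2\le S_I^2+S'$, and the density of $V$ is at most $\kappa_1+\kappa_2$. Hence

$$\int E^*X^2\,du\le4H(\lambda'+\lambda_J)L\le8H\mu L. \tag{8}$$

*Step 4. Passage to the next level.* Let $P$ be a block of level $k+1$, with pairs indexed by $i$. Put

$$\tilde S(x)=B^{-1/2}\sum_iX_i(U_i),\qquad\tilde\lambda=B^{-1}\sum_i\mu_i.$$

Then $\tilde S\le Y_P-W_P$. Its support is as required, since $2L'+(K+3)L\le(K+3)L'$. Because each $U_i$ is uniform,

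$$\int E^*\tilde S\,dx=\tilde\lambda L',\qquad E^*\tilde S(x)\le\tilde\lambda/2.$$

The pairs are independent under $E^*$. So (8) gives

$$\int E^*\tilde S^2\,dx\le\tilde\lambda^2L'/2+8H\tilde\lambda L\le(\tilde\lambda^2+H\tilde\lambda)L'/2.$$

Consequently $\lambda_P=\min(\tilde\lambda,H)$ and $S_P=(\lambda_P/\tilde\lambda)\tilde S$ satisfy (5). This completes the construction.

For one pair, put $s=1/\lambda_I+1/\lambda_J$. Then $|\beta|\le1/H\le s/2$ and $\lambda_I\lambda_J\ge4/s^2$. By (7), $4/\mu\le s^2/(s+\beta)$. This is at most $s-\gamma/2$ for a good pair, and at most $s+B^{-1/2}$ for any pair. The inequality between harmonic and arithmetic means gives $1/\tilde\lambda\le B^{-1}\sum_i4/\mu_i$.

Call $P$ *good* if at least half of its pairs are good. Summing over the $B$ blocks $I$ of level $k$ in $P$, we obtain

$$\frac1{\lambda_P}\le\frac1B\sum_{I\subset P}\frac1{\lambda_I}+\frac1{\sqrt B}-\frac\gamma8\,1\{P\text{ is good and }\lambda_P<H\}. \tag{9}$$

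When $\lambda_P=H$, (9) holds simply because every $\lambda_I\le H$.

*Step 5. Most blocks reach full strength.* Now let $\{v_n\}$ and $\{w_n\}$ be random again, and assume $r\le\ell$ at the start.

On a pair starting at time $m$, the oscillation of $r_n$ is at most $r_m-r_{m+2B^k}+2D$, where $D$ is the rise during the pair. The first two terms telescope over consecutive pairs. By (2), the expected oscillation, averaged over the pairs, is at most

$$2\ell B^k/T+CL_k\le(C+1)L_k$$

when $C_1$ is large. Here $C$ depends only on $K$. Also $E|W_I|\le1$. We can therefore choose $R_0=R_0(K,\delta)$ so that at every level the expected fraction of pairs that are not good is at most $\delta/32$. The expected fraction of blocks that are not good is then at most $\delta/16$.

Let $f_k$ be the expected fraction of blocks of level $k$ that are good and have strength less than $H$. Average (9) over the blocks and sum over the levels. This gives

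$$\frac\gamma8\sum_{k=1}^{k_1}f_k\le\frac2a+\frac{k_1}{\sqrt B}\le\frac{2k_1}{\sqrt B},$$

so the mean of the $f_k$ is at most $\delta/16$. At the random level $k$ used by the test, the expected fraction of blocks of strength less than $H$ is thus at most $\delta/8$. Hence the mean strength $\bar\lambda$ of the blocks of that level is at least $H/2$, except with probability $\delta/4$.

*Step 6. The power of the test.* Except with probability $\delta/4$, we have $r_n\le3\ell/2$ throughout. Every $S_I$ then vanishes outside $[-2\ell,2\ell]$. If $U_I$ is the position of the probe in block $I$,

$$Y-W\ge L_kT^{-1/2}\sum_IS_I(U_I).$$

Condition on $k$, $\{v_n\}$ and $\{w_n\}$, outside the two exceptional events. By (5), the right side has mean

$$\bar\lambda\sqrt T/(4\ell)\ge h+2\delta^{-1/2}+2$$

and variance at most $H^2L_k/(4\ell)$. The variance is at most $\delta/4$ when $C_1$ is large. So the right side falls more than $1$ below its mean with probability at most $\delta/4$. Lastly, $P(W<-2\delta^{-1/2})\le\delta/4$. Outside these four events $Y>h$, which proves (3). ∎

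PROOF OF THEOREM 1. Lemmas 1 and 2 give (i).

For (ii), let $\pi(m)=P(|w_n+m|>1)$. Then $cm^2\le\pi(m)-\pi(0)\le|m|$ for $|m|\le K$. Replace $y_n$ by an independent standard exponential variable, taken with sign $+$ if $|y_n|>1$ and with sign $-$ otherwise. When the sign is $+$ with probability $p$, this variable has quantile function

$$Q_p(\omega)=\log\frac\omega{1-p}\quad(\omega\le1-p),\qquad Q_p(\omega)=\log\frac p{1-\omega}\quad(\omega\ge1-p).$$

For $\pi(0)\le p\le\pi(K)$, it increases in $p$ at a rate between $1$ and $C(K)$.

We may represent the new observations as $Q_{\pi(M_n(x_n-\theta_n))}(\omega_n)$, with independent uniform $\omega_n$. Subtract $2\pi(0)-1$ and divide by $2$. The result has the form $\tilde M_n(x_n-\theta_n)+\tilde w_n$, where

$$\tilde w_n=\tfrac12\big[Q_{\pi(0)}(\omega_n)-2\pi(0)+1\big]$$

satisfies C3. The function $\tilde M_n$ depends on $\tilde w_n$ and satisfies $cM_n^2\le\tilde M_n\le C|M_n|$. Apply Lemmas 1 and 2 with $ca^2$ in place of $a$ and a larger $K$. ∎

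REMARK 1. No monotonicity, unimodality or continuity of $M_n$ is needed, and its shape may change at every step. The trend need not be monotone either. For example, sinusoidal trends as in [15] are covered when their Lipschitz constants are at most one.

**3. Lower bounds for the estimation error.** The *normal model* is (1) with $g_n(x)=x$, with independent standard normal $v_n\in R^d$ and $w_n\in R$, and with $M_n=aM$. Here $M$ is bounded, integrable and not almost everywhere zero. Both $a$ and $M$ may be known. Put

$$V(a)=\inf_{\text{procedures}}\ \sup_nE|x_n-\theta_n|^2.$$

THEOREM 2. *In the normal model with $d=1$,*

$$\liminf_{a\to0}\,a\log V(a)\ge2\pi\Big/\!\int|M|. \tag{10}$$

*If also $\int|zM(z)|\,dz<\infty$ and $\int M=0$, then*

$$\liminf_{a\to0}\,a^2\log V(a)>0. \tag{11}$$

*Both statements remain true if $\sup_n$ is replaced by $\liminf_n$ in the definition of $V$.*

PROOF. It suffices to bound the error at one time $t$, uniformly over procedures. The same bound then holds at every $n\ge t$, on revealing $\theta_{n-t}$ to the statistician. The observation $y_0$ carries no information and may be counted among the random numbers. We keep $d$ general at first, for use in Section 4.

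Let $Q$ be the law under which $y_1,y_2,\dots$ are independent standard normal variables, independent of the random numbers. Write $\|\cdot\|$ for the norm of $L^2(Q)$. Let $\rho_t(z)$ be the joint density of $\theta_t$ and the data before time $t$, with respect to $dz\times Q$. If $p$ is the standard normal density on $R^d$, then $\rho_1=p$ and

$$\rho_{t+1}=p*[\rho_t(1+\xi_t)],\qquad\xi_t(z)=\exp\{aM(x_t-z)y_t-\tfrac12a^2M(x_t-z)^2\}-1.$$

Taking Fourier transforms gives

$$\hat\rho_t(\omega)=e^{-t|\omega|^2/2}+\sum_{s=1}^{t-1}e^{-(t-s)|\omega|^2/2}F_s(\omega),\qquad F_s(\omega)=\int e^{i\omega\cdot z}\rho_s\xi_s\,dz.$$

Whatever the design, the $F_s(\omega)$ are martingale differences under $Q$, and hence orthogonal. Put $m_t=(2\pi)^{-d}\int\|\hat\rho_t(\omega)\|\,d\omega$. Fourier inversion and Minkowski's inequality give $\|\sup_z\rho_t\|\le m_t$, and

$$m_t\le(2\pi t)^{-d/2}+(2\pi)^{-d}\int\Big(\sum_{s<t}e^{-(t-s)|\omega|^2}\|F_s(\omega)\|^2\Big)^{1/2}d\omega. \tag{12}$$

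Applying Minkowski's inequality conditionally on the data before time $s$, we also get

$$\|F_s(\omega)\|\le\varepsilon m_s,\qquad\varepsilon=\int(e^{a^2M^2}-1)^{1/2}dz\sim a\int|M|\quad(a\to0). \tag{13}$$

Since $P(|x_t-\theta_t|\le r)\le Cr^dm_t$,

$$m_t\le At^{-d/2}\quad\text{implies}\quad E|x_t-\theta_t|^2\ge c(A,d)\,t. \tag{14}$$

We shall use the bound

$$\Big(\sum_{j=1}^te^{-j|\omega|^2}\Big)^{1/2}\le\min\{\sqrt t,\ (e^{|\omega|^2}-1)^{-1/2}\}. \tag{15}$$

For $d=1$ the right side has integral at most $\log t+C$. After multiplication by $|\omega|$, its integral is at most $C$.

Let $d=1$. Fix $\eta\in(0,1)$, put $A=3/\eta$, and suppose $m_s\le As^{-1/2}$ for $s<t$. Split the sum in (12) at $s=(1-\eta)t$. For the later terms use (15). For the earlier terms use $e^{-(t-s)\omega^2}\le e^{-\eta t\omega^2}$ and $\sum1/s\le1+\log t$. This yields

$$\sqrt t\,m_t\le1+A\varepsilon\Big[\frac{\log t+C}{2\pi\sqrt{1-\eta}}+C_\eta\sqrt{1+\log t}\Big].$$

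If $a$ is small and $\varepsilon\log t\le2\pi(1-\eta)$, the right side is at most $1+A(1-\eta/3)=A$. The induction therefore reaches $t=\lfloor e^{2\pi(1-\eta)/\varepsilon}\rfloor$. Now (14) proves (10) on letting $\eta\to0$.

For (11), put $m_t'=(2\pi)^{-1}\int|\omega|\,\|\hat\rho_t(\omega)\|\,d\omega$, which bounds $\|\sup_z|\partial_z\rho_t|\|$. Separate the linear term $aM(x_s-z)y_s$ from $\xi_s$. The remainder contributes at most $Ca^2m_s$ to $\|F_s\|$. In the linear term we may subtract from $e^{i\omega z}\rho_s(z)$ its value at $z=x_s$, because $\int M=0$. Hence

$$\|F_s(\omega)\|\le C(a^2m_s+am_s'+a|\omega|m_s). \tag{16}$$

Suppose $m_s\le s^{-1/2}$ for $s<t$. Repeat the derivation of (12) with the extra factor $|\omega|$, use (13) and (15), and split the sum at its midpoint. This gives $m_s'\le C(s^{-1}+as^{-1/2})$ for $s<t$. By (16),

$$\|F_s(\omega)\|\le C(a^2s^{-1/2}+as^{-1}+a|\omega|s^{-1/2}).$$

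Insert these three terms separately in (12), splitting at $s=t/2$. The first contributes at most $Ca^2(1+\log t)t^{-1/2}$. Each of the others contributes at most $Cat^{-1/2}$. Thus

$$\sqrt t\,m_t\le(2\pi)^{-1/2}+C(a+a^2\log t)\le1$$

if $a$ is small and $\log t\le c/a^2$. Now (14) gives (11). ∎

Theorems 1 and 2 together determine the order of $\log V(a)$.

COROLLARY. *In the normal model with $d=1$, let $M(z)=O(|z|^{-3})$ at infinity. There are positive $c$ and $C$, depending on $M$, such that for all small $a$*

$$e^{c/a}\le V(a)\le e^{C/a}\quad\text{if }M\ge0,\qquad\quad e^{c/a^2}\le V(a)\le e^{C/a^2}\quad\text{if }\textstyle\int M=0.$$

In particular, the root of a weak odd regression function is far harder to follow than a maximum of the same amplitude.

REMARK 2. In the setting of the Corollary, the classical scheme $x_{n+1}=x_n-a_ny_n$ has unbounded mean square error for every nonrandom sequence of gains. To see this, put $e_n=x_n-\theta_n$. Since $Ee_{n+1}^2\ge a_n^2$, we may assume that the gains are bounded.

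Let $f(e)=((|e|-b)^+)^2$ with $b$ large. The regression term lowers this convex function by at most $C/b$, and only when $|e_n|>b$. The normal noise never lowers its expectation. When $|e_n|>b$, the noise raises it by at least an absolute constant. Therefore

$$Ef(e_{n+1})-Ef(e_n)\ge cP(|e_n|>b)\ge2c\,\Phi(-b)\qquad(n\ge1).$$

**4. The multidimensional case.** In the normal model, only on the line can an arbitrarily weak peak be followed.

THEOREM 3. *Consider the normal model.*

(i) *Let $d=2$, and let $M$ be positive, continuous and vanishing at infinity. There is $a_c\in(0,\infty)$ such that $V(a)=\infty$ for $a<a_c$ and $V(a)<\infty$ for $a>a_c$.*

(ii) *Let $d\ge3$. For every $a$ and every procedure, $\liminf_n n^{-1}E|x_n-\theta_n|^2\ge d$.*

The value $d$ in (ii) is attained by $x_n=0$, which ignores the observations.

PROOF OF (i). The function $V$ is nonincreasing, since a smaller amplitude can be simulated by scaling the observations and adding noise.

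For $d=2$, the right side of (15) has integral at most $C$. If $m_s\le1/s$ for $s<t$, then (12) and (13), split at $t/2$, give $tm_t\le(2\pi)^{-1}+C\varepsilon$. For small $a$ the induction never stops, and $V(a)=\infty$ by (14).

For large $a$ we construct the tests required by Lemma 1. As in multistage screening (see [9]), many places are examined cheaply and only the promising ones are examined further. Here the further examinations must have increasing radii, since the target moves.

Choose constants in the following order.

- A small $\delta\le\delta_0$, with $2\sqrt\delta\le4^{-3}$.
- A radius $b$ with $\exp(-\delta^3b^2/160)\le\delta/4$. Put $h=\min_{|z|\le b}M(z)$.
- A large $\ell_0\ge\max(2b,2/\delta)$ such that $M(z)\le h/2$ for $|z|\ge\ell_0$.
- A large integer $k_0$, and finally a large $a$.

Call $y_n>ah$ a *response*. It has probability at least $1/2$ if $|x_n-\theta_n|\le b$. It has probability at most $\eta=\Phi(-ah/2)$ if $|x_n-\theta_n|\ge\ell_0$.

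Put $\ell_k=2^k\ell_0$ and $T_k=\lfloor\delta^2\ell_k^2\rfloor$. We define by induction test $k$, of radius $\ell_k$ and length $T_k$. Let $J=0$ if $k\le k_0$, and $J=\lfloor k/3\rfloor$ otherwise.

A *trial* begins with an observation at a uniform point $x$ of the disc of radius $2\ell_k$ about the mark. Without a response, the trial fails. After a response, tests $0,\dots,J-1$ are applied in turn to the mark $x$. The trial fails as soon as, for some $n\ge1$, at least half of the first $n$ answers are no. Otherwise it passes. Test $k$ repeats trials for $T_k$ steps, and answers yes if one has passed.

Consider the event that a trial responds and survives $n$ stages while $\theta$ stays at distance at least $2\ell_J$ from $x$. By (4) for the smaller tests, its probability given the past is at most

$$\eta\,2^n\delta^{n/2}\le\eta\,4^{-3n}. \tag{17}$$

The probability in (4) for test $k$ is therefore at most $T_k\eta4^{-3J}$. This is at most $\delta$ for all $k$, once $a$ is large.

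To prove (3), we first bound the length of a trial. It lasts at most $\ell_J^2$ steps. Since $x$ is uniform and independent of the walk, the probability that $\theta$ comes within $2\ell_J$ of $x$ in that time is at most $C\ell_J^2/\ell_k^2$. For $k>k_0$, (17) thus bounds the conditional mean length by

$$1+2\eta\ell_0^2+C\ell_0^24^{2J-k}\le2.$$

For $k\le k_0$ the length is $1$.

Next we show that a trial which begins with a response within $b$ of $\theta$ passes with probability at least $1/2$. Let $\Delta_j$ be the displacement of $\theta$ during its test $j$. Let $\Delta_{-1}$ be the single step before test $0$, and put $\ell_{-1}=\ell_0/2$. If test $j$ begins with $|\theta-x|>\ell_j$, then $2\sum_{i<j}|\Delta_i|/\ell_j\ge1$. The number of such tests among the first $n$ is thus at most $2\sum_{i=-1}^{n-2}|\Delta_i|/\ell_i$.

The $\Delta_i$ are independent, and $E\exp(20|\Delta_i|/\ell_i)\le2$ for small $\delta$. So this number reaches $n/4$ with probability at most $(2e^{-5/2})^n$. By (3), the probability that the other tests among the first $n$ give at least $n/4$ answers no is at most $(2\delta^{1/4})^n$. For small $\delta$ these bounds sum, over $n\ge1$, to less than $1/2$, as claimed.

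Now let $r\le\ell_k$ at the start of test $k$. By Kolmogorov's inequality, $r_n\le3\ell_k/2$ throughout, except with probability $8\delta^2\le\delta/2$. Any trial begun in that range passes with conditional probability at least $b^2/(16\ell_k^2)$.

Let $N=\lfloor\delta T_k/8\rfloor$, which is at least $\delta^3\ell_k^2/10$ when $\ell_0$ is large. By Markov's inequality, $N$ trials are completed within $T_k$ steps, except with probability $\delta/4$. Hence

$$P(\text{no})\le\delta/2+\delta/4+\exp(-\delta^3b^2/160)\le\delta.$$

This completes the induction, and Lemma 1 gives $V(a)<\infty$. ∎

PROOF OF (ii). At each step, couple $y_n$ maximally with a standard normal variable $y_n'$, conditionally on the past and the design. The $y_n'$ are then independent of one another, of the walk and of the procedure's random numbers. Call $y_n\ne y_n'$ a *hit*. Its conditional probability is at most $a|M(x_n-\theta_n)|$.

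Let $\mathcal F_s$ be generated by those random numbers and by $\theta_j,y_j,y_j'$ for $j\le s$. Let $x_n^{(s)}$ be the design obtained by giving the procedure $y_j'$ in place of $y_j$ for all $j>s$. It agrees with $x_n$ up to and including the first hit after $s$. Given $\mathcal F_s$, it is independent of $v_s,v_{s+1},\dots$.

Suppose for the moment that $v_s$ has covariance $NI$. The conditional probability of a hit after $s$ is then at most

$$\sum_{n>s}aE\big(|M(x_n^{(s)}-\theta_n)|\mid\mathcal F_s\big)\le a\int|M|\ \sum_{j\ge0}(N+j)^{-d/2}.$$

For large $N$ this is at most $1/2$. The altered law of $v_s$ is absolutely continuous with respect to its true law. So under the true law

$$P(\text{no hit after }s\mid\mathcal F_s)\ge c>0,$$

with $c$ nonrandom and independent of $s$. By Lévy's zero-one law, there are almost surely only finitely many hits.

Given $\eta>0$, choose $s$ so that a hit after $s$ has probability at most $\eta$. By Anderson's inequality [1], adding an independent vector to a centred normal vector makes its norm stochastically larger. For every $A>0$, therefore,

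$$E\min\Big(\frac{|x_n-\theta_n|^2}n,A\Big)\ge E\min\Big(\frac{|x_n^{(s)}-\theta_n|^2}n,A\Big)-\eta A\ge E\min\Big(\frac{|\theta_n-\theta_s|^2}n,A\Big)-\eta A.$$

Let $n\to\infty$, then $\eta\to0$, and then $A\to\infty$. ∎

**5. Concluding remarks.** The constant $C$ in Theorem 1 is very large, and the procedure is meant to establish the order of the exponent. We have not shown that $a\log V(a)$ has a limit for a peak on the line. If it does, (10) bounds the limit below by $2\pi/\int M$. The value of $a_c$ in the plane, and the behaviour at $a_c$, also remain open.

The proof of Lemma 2 fixes the path of $\theta_n$ before the design is drawn. It therefore does not cover a fluctuation that reacts to the design points.
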